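\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Nsp}{NSP}
\DeclareMathOperator{\St}{St}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cv}{^{\smile}}

\title{Hardness of Network Satisfaction for Representable Relation Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky and Kn\"auer gave two conditions under which the network satisfaction
problem of a finite relation algebra with a normal representation is NP-hard.
We remove the normal representation from both. It suffices that the algebra is
representable and either simple, with a non-trivial equivalence relation that has
finitely many classes in every square representation, or integral, with an atom $a$
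such that $a\not\leq a\circ a$ and $a\circ a\neq\id$.
Our main result gives hardness for many further patterns of forbidden triples.
Consider a finite representable integral algebra that is commutative, or contains no
strict partial order, or is primitive and has a forbidden triple $(a,a,b)$ with $a\neq\id$
symmetric. Its network satisfaction problem is NP-hard unless its atoms, possibly
after factoring out a matching, can be ranked like the distances of a metric space.
As an application, the problem is in P or NP-hard for every symmetric relation
algebra with at most five atoms.
\end{abstract}

\section{Introduction}

The network satisfaction problem $\Nsp(\bA)$ of a finite relation algebra $\bA$ asks
whether a given set of binary constraints can be met in some representation of
$\bA$. It is a standard model for qualitative reasoning about time and space.
Hirsch's \emph{Really Big Complexity Problem}~\cite{Hirsch} is to determine its complexity for
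all $\bA$. The problem can be undecidable~\cite{HirschUndec}, and general results have
mostly been restricted to algebras with a \emph{normal} representation, that is, one
which is square, fully universal and homogeneous.

Bodirsky and Kn\"auer~\cite{BK20} proved that $\Nsp(\bA)$ is NP-hard if a normal
representation has a non-trivial equivalence relation with finitely many classes, or
if it is primitive, has more than two points, and has a symmetric atom $a$ with a
forbidden triple $(a,a,a)$. The normal case has advanced considerably since then.
A complexity dichotomy was proved for symmetric algebras with a flexible
atom~\cite{BK22}, and then by Bodirsky, Kone\v{c}n\'y and Winkler~\cite{BKW} for all symmetric
algebras with a normal representation. The latter paper also announces a dichotomy for
all algebras with a normal representation. Without assumptions on representations,
the complexity is known for the algebras with at most four atoms~\cite{BJKKW}.

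This article gives hardness conditions that need neither homogeneity nor full
universality. We first extend the two theorems of~\cite{BK20}.

\begin{theorem}\label{thm:two}
Let $\bA$ be a finite representable relation algebra. Then $\Nsp(\bA)$ is NP-hard if
\begin{enumerate}
\item $\bA$ is simple and has a non-trivial equivalence relation with finitely many
classes in every square representation, or
\item $\bA$ is integral and has an atom $a$ with $a\not\leq a\circ a$ and $a\circ a\neq\id$.
\end{enumerate}
\end{theorem}

A forbidden triple $(a,a,a)$ is only one of many patterns that cause hardness. Our
main result describes the multiplication tables that can avoid them.
A \emph{grading} of an integral algebra assigns to every atom $a$ a \emph{level}
$\lambda(a)\in\mathbb N$ such that $\lambda(a\cv)=\lambda(a)$, the atom $\id$ is the unique
atom of level $0$, and the following holds.
\begin{quote}
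(G)\quad If a side of an allowed triangle has level $i$, and the largest level in the
triangle is $j>i$, then the triangle remains allowed when this side is relabelled with
any atom $d$ such that $i\leq\lambda(d)\leq j$.
\end{quote}
The basic example is the algebra of metric spaces with distances $0,\dots,k$. We call
$\bA$ \emph{nearly graded} if it has a grading, or has one after factoring out a matching
(Definition~\ref{def:nearly}).

\begin{theorem}\label{thm:main}
Let $\bA$ be a finite representable integral relation algebra that satisfies one of the
following.
\begin{enumerate}
\item[(a)] $\bA$ is commutative.
\item[(b)] $\bA$ contains no strict partial order.
\item[(c)] $\bA$ is primitive and has a symmetric atom $s\neq\id$ with $s\circ s\neq1$.
\item[(d)] $\bA$ is primitive and has no atom $a$ with $a\circ a=a$ and
$a\circ a\cv\neq1=a\cv\circ a$.
\end{enumerate}
If $\bA$ is not nearly graded, then $\Nsp(\bA)$ is NP-hard.
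\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, some hypothesis such as (a)--(d) is needed
(Example~\ref{ex:tree}). A grading does not by itself imply tractability. It is, however,
restrictive enough to give complete classifications in which nothing is assumed about
representations.

\begin{theorem}\label{thm:five}
Let $\bA$ be a finite symmetric relation algebra. Then $\Nsp(\bA)$ is in P or NP-hard if
\begin{enumerate}
\item $\bA$ has at most five atoms, or
\item $\bA$ is integral, $c\circ c\circ c=1$ for every atom $c\neq\id$, and $a\circ a\neq1$
for some atom $a\neq\id$.
\end{enumerate}
\end{theorem}

There are several thousand algebras in the first class~\cite{Maddux}; the proof does not
enumerate them.

Several ideas come from earlier work. In place of the polymorphism clone we use
polymorphisms in the sense of promise constraint satisfaction~\cite{BBKO}; reductions from
promise problems were applied to individual relation algebras in~\cite{BJKKW}. The digraph
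in Section~\ref{sect:triples} is modelled on the pair digraphs used for list
homomorphisms~\cite{FHHR}. The closest result to Theorem~\ref{thm:main} is in~\cite{BKW}. There
a matching is factored out in the same way, and in the tractable symmetric normal case the
remaining atoms are shown to carry a linear order whose minimum preserves the allowed
triples. Also, the gadget of \cite[Proposition~3.2]{BKW} makes no essential use of
homogeneity, so for symmetric algebras Theorem~\ref{thm:two}(2) can be read off from that
proof.

Sections~\ref{sect:nsp} and~\ref{sect:ua} provide the tools. Theorem~\ref{thm:two} is proved in
Sections~\ref{sect:fin} and~\ref{sect:triples}, Theorem~\ref{thm:main} in
Section~\ref{sect:grading}, and Theorem~\ref{thm:five} in Section~\ref{sect:sym}.

\section{The Network Satisfaction Problem}\label{sect:nsp}

We refer to~\cite{HH,Maddux} for relation algebras. All algebras are finite. A
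\emph{representation} $\fB$ of $\bA$ is an isomorphism onto an algebra of binary relations on a
set $B$, viewed as a relational structure. It is \emph{square} if $1^{\fB}=B^2$. In this case
$[x,y]$ denotes the atom that contains $(x,y)$. For atoms we often use the \emph{cycle law}
\[
c\leq a\circ b\iff a\leq c\circ b\cv\iff b\leq a\cv\circ c .
\]
If these hold, then $(a,b,c)$ is \emph{allowed}, and otherwise \emph{forbidden}.

\begin{definition}
An \emph{$\bA$-network} $(V;f)$ consists of a finite set $V$ and a map $f\colon V^2\to A$. It is
\emph{satisfiable in $\fB$} if some $\sigma\colon V\to B$ has $(\sigma(x),\sigma(y))\in f(x,y)^{\fB}$
for all $x,y$. Deciding this is the problem $\Csp(\fB)$, and deciding satisfiability in some
representation is $\Nsp(\bA)$. The network is \emph{atomic} if all labels are atoms and
\[
f(x,x)\leq\id,\qquad f(y,x)=f(x,y)\cv,\qquad f(x,z)\leq f(x,y)\circ f(y,z)
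\]
for all $x,y,z$. An \emph{allowed triangle} is an atomic network with three nodes.
\end{definition}

In an atomic network we write $x\equiv y$ if $f(x,y)\leq\id$. This is an equivalence relation,
and $x\equiv y$ implies $f(x,z)=f(y,z)$. A representation is \emph{fully universal} if it
satisfies every atomic network.

If $\bA$ is not representable, then $\Nsp(\bA)$ is trivial. Otherwise $\bA$ is a product of
simple representable algebras, and a network is satisfiable if and only if its projection
to some factor is. So $\Nsp(\bA)$ is in P if this holds for all factors, and NP-hard if this
holds for one. \emph{From now on $\bA$ is simple and representable.} Every representation is then
a disjoint union of square ones, and only these need to be considered.

The algebra is \emph{integral} if $\id$ is an atom; the other atoms are then called
\emph{diversity atoms}, and products of atoms are non-zero. It is \emph{symmetric} if
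$a\cv=a$ for all $a$. Simple symmetric algebras are integral and commutative. An
equivalence relation $e\in A$ is \emph{non-trivial} if $\id<e<1$, and $\bA$ is \emph{primitive} if
it has no such element. A \emph{strict partial order} is an element $r\neq0$ with
$r\circ r\leq r$ and $r\cap\id=0$.

We say that $\bA$ is \emph{hard} if $\Nsp(\bA)$ is NP-hard and so is $\Csp(\fB)$ for every square
representation $\fB$. Theorems~\ref{thm:two} and~\ref{thm:main} will be proved with this stronger
conclusion.

An equivalence relation $e$ of an integral algebra is \emph{modular} if $g\circ e=g$ for every
atom $g\not\leq e$. Taking converses gives $e\circ g=g$ as well. The unions of $e$ and of atoms
outside $e$ then form an integral algebra $\bA/e$ with identity $e$, and every square
representation $\fB$ of $\bA$ induces a square representation $\fB/e$ of $\bA/e$.
Conversely, let $\mathfrak C$ be a square representation of $\bA/e$, and let $\mathfrak E$ be one
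of the algebra of elements below $e$, for instance an $e$-class of $\fB$. Label a pair in
$C\times E$ as in $\mathfrak C$ if the first entries differ, and as in $\mathfrak E$ otherwise.
This \emph{lexicographic product} (the 2-cycle product of~\cite{BJKKW}) is a square
representation of $\bA$ with quotient $\mathfrak C$.

\begin{lemma}\label{lem:quot}
If $e$ is modular and $\bA/e$ is hard, then $\bA$ is hard.
\end{lemma}
\begin{proof}
An $\bA/e$-network is also an $\bA$-network, and it is satisfiable in $\fB$ if and only if it
is satisfiable in $\fB/e$. Every square representation of $\bA/e$ has the form $\fB/e$.
\qed\end{proof}

\begin{definition}\label{def:nearly}
An integral algebra $\bA$ is \emph{nearly graded} if it has a grading, or if it has a symmetric
diversity atom $m$ with $m\circ m=\id$ such that $e=\id\cup m$ is modular and $\bA/e$ has a grading.
\end{definition}

\section{The Universal Algebraic Approach}\label{sect:ua}

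A representation need not be $\omega$-categorical, and a network may be satisfiable in one
representation but not in another. So the polymorphisms of a single representation are
not the right tool. We keep only the property called edge-conservativity in~\cite{BK20}.

\begin{definition}
Let $F$ be a finite subset of a square representation. A \emph{promise polymorphism} on $F$
is an atomic network $(F^3;f)$ such that
$f(x,y)\in\{[x_1,y_1],[x_2,y_2],[x_3,y_3]\}$ for all $x,y\in F^3$.
\end{definition}

In particular, $x\not\equiv y$ whenever $x$ and $y$ differ in every coordinate. The next lemma
is an instance of the standard reduction for promise problems~\cite{BBKO}. Given points $u,v$,
we put $o=(u,u,u)$, and let $o^i$ be obtained from $o$ by replacing the $i$-th entry with $v$.

\begin{lemma}\label{lem:red}
Suppose that for every square representation there are a finite subset $F$, points
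$u,v\in F$, and $r\in A$ such that every promise polymorphism $f$ on $F$ satisfies
$f(o,o^i)\leq r$ for exactly one $i\in\{1,2,3\}$. Then $\bA$ is hard.
\end{lemma}
\begin{proof}
Fix $\fB$ and $F\subseteq B$. We reduce from positive 1-in-3-SAT~\cite{Schaefer}. Take a copy of
$F^2$ for each variable and a copy of $F^3$ for each clause. Inside a copy, label $(x,y)$
with $\bigcup_i[x_i,y_i]$. For each clause $(X_1,X_2,X_3)$, each $i$, and all $s,t\in F$, put
the label $\id$ between the node $(s,t)$ of $X_i$ and the node of the clause that has $s$ in
position $i$ and $t$ elsewhere. All other labels are $1$.

Given a satisfying assignment, apply the first projection to the copies of true variables,
the second projection to those of false variables, and to the copy of a clause the
projection to the position of its true variable. This satisfies the network in $\fB$.
Conversely, a solution in any representation induces a promise polymorphism on the copy of
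each clause. Declare a variable true if its nodes $(u,u)$ and $(v,u)$ are mapped to a pair in
$r$. Then every clause has exactly one true variable.
\qed\end{proof}

We mostly use this lemma in the following form. For a map $p$ on $\{u,v\}$, a tuple
$x\in\{u,v\}^3$, and $S\subseteq\{1,2,3\}$, let $p_S(x)$ be obtained by applying $p$ to the
coordinates in $S$. The complement of $S$ is denoted by $\bar S$.

\begin{lemma}\label{lem:collapse}
Suppose that every square representation has a finite subset $F$, points $u,v\in F$, and maps
$p,q\colon\{u,v\}\to F$ with the following properties. We have $p(u)=v$; the points
$w,p(w),q(w)$ are distinct for each $w\in\{u,v\}$; and every promise polymorphism on $F$ satisfies
\begin{equation}\label{eq:or}
p_S(x)\equiv x\quad\text{or}\quad q_{\bar S}(x)\equiv x
\qquad\text{for all }x\in\{u,v\}^3,\ S\subseteq\{1,2,3\}.
\end{equation}
Then $\bA$ is hard.
\end{lemma}
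\begin{proof}
Fix a promise polymorphism, and call $S$ \emph{null at $x$} if $p_S(x)\equiv x$. Exactly one of $S$
and $\bar S$ is null at $x$: otherwise $p_S(x)\equiv p_{\bar S}(x)$ or, by~\eqref{eq:or},
$q_S(x)\equiv q_{\bar S}(x)$, and in both cases the tuples differ in every coordinate.
A subset $T$ of a null set $S$ is null: otherwise $q_{\bar T}(x)\equiv x\equiv p_S(x)$, and
again the outer tuples differ in every coordinate. So at each $x$ at most one singleton is not null.

Suppose that all three singletons are null at $o$. One of $\{2\}$ and $\{3\}$ is null at $o^1$,
say $\{2\}$. Then $(v,v,u)\equiv o^1\equiv o$, so both $\{1,2\}$ and $\{3\}$ are null at $o$, a
contradiction. Hence $o^i\not\equiv o$ for exactly one $i$, and Lemma~\ref{lem:red} applies with
$r=1\setminus\id$.
\qed\end{proof}

\section{Finitely Many Equivalence Classes}\label{sect:fin}

\begin{theorem}\label{thm:fin}
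If a non-trivial equivalence relation $e\in A$ has finitely many classes in every square
representation, then $\bA$ is hard.
\end{theorem}
\begin{proof}
Put $n=1\setminus e$. The square representations form an elementary class, so by compactness
the number of classes of $e$ attains a maximum $k\geq2$.

\emph{Case 1: $k\geq3$.} Label the edges of a graph with $n$ and all other pairs with $1$.
This network is satisfiable if and only if the graph is $k$-colourable. Since
$n\circ n\not\leq e$, every square representation $\fB$ has at least three classes, and the same
reduction works for $\Csp(\fB)$ with its number of classes.

\emph{Case 2: $k=2$.} Then $n\circ n\leq e$. We adapt the corresponding case in~\cite{BK20}.
Choose $u\neq u'$ in one class and $v$ in the other, and let $f$ be a promise polymorphism on
$\{u,u',v\}$. If $f(x,y)\leq e$ and $[x_i,y_i]\leq n\cup\id$ for all $i$, then $x\equiv y$.

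Suppose that $f(o,o^i)\leq n$ for two indices, say $1$ and $2$. Since
$f(o^2,(u',v,u'))\leq e$, the label from $o$ to each of $(v,u,u)$, $(u',v,u')$ and $(v,v,v)$ is
below $n$. So these three tuples are $e$-related, and
$(v,u,u)\equiv(v,v,v)\equiv(u',v,u')$. But the outer tuples differ in every coordinate.

Suppose that $f(o,o^i)\leq e$ for all $i$. Let $x\in\{u,u'\}^3$, and obtain $y$ by replacing
$x_i$ with $v$. Then $x,o,o^i,y$ are $e$-related, so $x\equiv y$. Hence any two tuples in
$\{u,u'\}^3$ that differ in one coordinate are equivalent. This gives
$(u,u,u)\equiv(u',u',u')$, a contradiction.

Thus Lemma~\ref{lem:red} applies with $r=n$.
\qed\end{proof}

If $e$ has $k$ classes in a fully universal square representation, then it has at most $k$
classes in every square representation. So Theorem~\ref{thm:fin} contains the first theorem
of~\cite{BK20}.

It also settles the non-integral case. An atom $a<\id$ and $a'=\id\setminus a$ give the
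equivalence relation $(a\circ1\circ a)\cup(a'\circ1\circ a')$ with two classes. It is non-trivial
unless $\bA$ is the algebra of all binary relations on two points, whose network satisfaction
problem is 2-SAT. \emph{From now on $\bA$ is integral.}

\section{Forbidden Triples}\label{sect:triples}

\begin{definition}
The \emph{implication digraph} of $\bA$ has the ordered pairs of distinct atoms as vertices. It
has an arc $(a,b)\to(a',b')$ if there are atoms $c,c'$, called its \emph{witnesses}, such that
\[
a'\leq a\circ c,\qquad b'\leq b\circ c',\qquad a'\not\leq b\circ(c\cup c').
\]
\end{definition}

By the cycle law, every arc $(a,b)\to(a',b')$ gives an arc $(b',a')\to(b,a)$.

Consider a path $(a_0,b_0)\to\dots\to(a_k,b_k)$ with witnesses $c_j,c_j'$ for $0\leq j<k$, a
square representation $\fB$, a tuple $x\in B^3$, and $S\subseteq\{1,2,3\}$. A \emph{lift} of the
path at $(x,S)$ is a sequence $z^0,\dots,z^k\in B^3$ such that
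\begin{align*}
[x_i,z^j_i]&=b_j, & [z^j_i,z^{j+1}_i]&=c'_j &&\text{for }i\in S,\\
[x_i,z^j_i]&=a_j, & [z^j_i,z^{j+1}_i]&=c_j &&\text{for }i\notin S.
\end{align*}
Lifts exist in every square representation, because each new point only has to complete one
allowed triangle. In each coordinate separately we may prescribe either the first or the
last point, subject to its label from $x_i$.

\begin{lemma}\label{lem:lift}
Let $f$ be a promise polymorphism on a set that contains the entries of $x$ and of the lift.
If $f(x,z^0)=b_0$, then $f(x,z^k)=b_k$.
\end{lemma}
\begin{proof}
If $f(x,z^j)=b_j$, then $f(x,z^{j+1})\leq b_j\circ(c_j\cup c_j')$. This excludes $a_{j+1}$, so
$f(x,z^{j+1})=b_{j+1}$.
\qed\end{proof}

\begin{theorem}\label{thm:path}
Suppose that the implication digraph has a path from $(\id,b)$ to $(a,\id)$, where $a\neq b$
or $a\cv\circ a\neq\id$. Then $\bA$ is hard.
\end{theorem}
\begin{proof}
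Choose $u,v$ with $[u,v]=b$. For $w\in\{u,v\}$ choose $p(w)\neq q(w)$ with $[w,p(w)]=b$,
$[w,q(w)]=a$, and $p(u)=v$. This is possible even if $a=b$, because then $a\leq a\circ c$ for
some diversity atom $c$. For every $x\in\{u,v\}^3$ and every $S$ choose a lift at $(x,S)$ with
$z^0_i=p(x_i)$ for $i\in S$ and $z^k_i=q(x_i)$ for $i\notin S$. Since $a_0=b_k=\id$, we have
$z^0=p_S(x)$ and $z^k=q_{\bar S}(x)$. Let $F$ consist of all the chosen points.

If a promise polymorphism $f$ on $F$ has $z^0\not\equiv x$, then $f(x,z^0)=b$, and
Lemma~\ref{lem:lift} gives $z^k\equiv x$. So Lemma~\ref{lem:collapse} applies.
\qed\end{proof}

This condition can be tested in time polynomial in the number of atoms. We call a diversity atom $m$
\emph{functional} if $m\cv\circ m=\id$.

\begin{corollary}\label{cor:basic}
Suppose that $\bA$ is not hard.
\begin{enumerate}
\item Every atom $a$ that is not functional satisfies $a\leq a\circ a$.
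\item Every functional atom $m$ is symmetric, and $\id\cup m$ is modular.
\item If $e\neq\id$ is modular, then $\bA/e$ has no functional atom.
\item The equivalence relations in $\bA$ form a chain.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) If $a\not\leq a\circ a$, then also $a\not\leq a\circ a\cv$. So $a$ and $a\cv$ witness an arc
$(\id,a)\to(a,\id)$, and Theorem~\ref{thm:path} applies.

(2) The relation $m$ is a surjective function with finitely many powers. Hence it is a
permutation and $m\circ m\cv=\id$. Let $g\neq m$ be a diversity atom. If $g\not\leq m\circ g$, then $g$
and $m\cv$ witness an arc $(\id,m)\to(g,\id)$. Therefore $g\leq m\circ g$. This fails for
$g=m\cv$, so $m\cv=m$. Now $m\circ g\leq m\circ m\circ g=g$, and taking converses shows that
$\id\cup m$ is modular.

(3) A functional atom $g$ of $\bA/e$ satisfies $g\cv\circ g=e$ in $\bA$. So it is not functional in
$\bA$, and $g\not\leq g\cv\circ g$, which means $g\not\leq g\circ g$. This contradicts~(1).

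(4) Suppose that $a\leq e_1\setminus e_2$ and $b\leq e_2\setminus e_1$ are atoms, for equivalence
relations $e_1,e_2$. Then $b\not\leq a\circ a\cv$ and $a\not\leq b\circ b\cv$, so $a$ and $b\cv$
witness an arc $(\id,b)\to(a,\id)$.
\qed\end{proof}

Items (1) and (2) prove Theorem~\ref{thm:two}(2). This contains the second theorem
of~\cite{BK20}, whose hypotheses are shown there to imply integrality and $a\circ a\neq\id$.

\section{Gradings}\label{sect:grading}

\emph{Until the proof of Theorem~\ref{thm:main}, we assume that $\bA$ is not hard and has no functional
atom.} In particular, $a\leq a\circ a$ for every atom $a$.

\subsection{Levels}

Write $a\prec b$ if $(a,b)$ is reachable from some vertex $(\id,g)$. Then $\id\prec b$ for every
diversity atom $b$. The relation $\prec$ is asymmetric: if $a\prec b\prec a$, reversing the second path
gives a path from some $(\id,g)$ through $(a,b)$ to some $(g',\id)$, contrary to
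Theorem~\ref{thm:path}. The arcs that have $\id$ as one witness give two rules for atoms.
\begin{enumerate}
\item[(R1)] If $b\leq a\circ c$, $a\prec d$, $b\neq d$, and $b\not\leq d\circ c$, then $b\prec d$.
\item[(R2)] If $b\leq a\circ c$, $d\prec a$, and $d\not\leq a\circ c$, then $d\prec b$.
\end{enumerate}
Write $a\sqsubseteq b$ if $b\not\prec a$. The transitive closure of $\sqsubseteq$ is a total preorder. We
number its classes $0,1,\dots$ in increasing order, and let $\lambda(a)$ be the number of the class of $a$.
Level $0$ is $\{\id\}$, and $\lambda(a)<\lambda(b)$ implies $a\prec b$. The goal is to show that
$\lambda$ is a grading.

\begin{lemma}\label{lem:iso}
If $\lambda(c)\leq\lambda(d)$, then $c\leq c\circ c\cv\leq d\circ d\cv$.
\end{lemma}
\begin{proof}
The first inequality is equivalent to $c\leq c\circ c$. For the second we may assume that
$c\sqsubseteq d$ and that both are diversity atoms. Suppose that an atom $h\leq c\circ c\cv$ is not below
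$d\circ d\cv$. Then $h\neq\id$, $d\not\leq h\circ d$ and $d\not\leq h\cv\circ d$; in particular
$d\notin\{h,h\cv\}$. Rule (R1), applied to $d\leq\id\circ d$, gives $d\prec h$ and $d\prec h\cv$.

We have $c\leq h\circ c$. If $d\not\leq h\circ c$, then (R2) gives $d\prec c$. Otherwise
$c\leq h\cv\circ d$, and (R2) gives $d\prec c$ because $d\not\leq h\cv\circ d$. Both cases contradict
$c\sqsubseteq d$.
\qed\end{proof}

\begin{proposition}\label{prop:grading}
If $\lambda(a\cv)=\lambda(a)$ for all atoms $a$, then $\lambda$ is a grading.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:iso}, applied also to converses,
\begin{equation}\label{eq:iso}
\lambda(c)\leq\lambda(d)\quad\Longrightarrow\quad d\leq c\circ d\ \text{ and }\ d\leq d\circ c .
\end{equation}
Let $b\leq a\circ c$. Up to renaming the nodes of a triangle, (G) consists of three claims.

\smallskip\noindent
\emph{Claim 1: if $\lambda(b)\leq\lambda(d)<\lambda(a)$, then $d\leq a\circ c$.}
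Take a chain $b=d_0\sqsubseteq\dots\sqsubseteq d_k=d$. All $d_i$ have level less than $\lambda(a)$, so
$d_i\prec a$. Since $d_{i+1}\not\prec d_i$, rule (R2) shows that $d_i\leq a\circ c$ implies
$d_{i+1}\leq a\circ c$.

\smallskip\noindent
\emph{Claim 2: if $\lambda(b),\lambda(c)<\lambda(a)=\lambda(d)$, then $d\leq a\circ c$.}
Let $L$ be the set of atoms of level $\lambda(a)$. For $x,y\in L$ write $x\sim y$ if $y\leq x\circ c$.
This relation is reflexive by~\eqref{eq:iso}. It is symmetric, because by Claim~1 the side $c$ may be
relabelled with $c\cv$. If $y\in L$ and $y\not\sim a$, then $a\prec y$, by (R1) applied to
$a\leq b\circ c\cv$ and $b\prec y$.

Suppose that $d\not\sim a$. Let $C$ be the connected component of $a$ in the graph induced on
$\{x\in L\mid x\not\sim d\}$, and let $y\in L\setminus C$. We show that $x\prec y$ for all $x\in C$.
If $y$ has no neighbour in $C$, then $a\prec y$, and (R1) carries this along the paths in $C$. In
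particular, $x\prec d$ for all $x\in C$. If $y$ has a neighbour in $C$, then $y\sim d$, as $y\notin C$.
Now (R2), applied to $y\leq d\circ c$, $x\prec d$ and $x\not\sim d$, gives $x\prec y$.
So no $\sqsubseteq$-chain in $L$ leads from $d\notin C$ to $a\in C$. This contradicts $\lambda(d)=\lambda(a)$.

\smallskip\noindent
\emph{Claim 3: if $\lambda(a)<\lambda(b)=\lambda(c)=\lambda(d)$, then $b\leq d\circ c$.}
Suppose not. Then $b\neq d$ by~\eqref{eq:iso}, and (R1) gives $b\prec d$. We have $c\leq d\circ c$
by~\eqref{eq:iso}, so (R2) gives $b\prec c$. The same argument for $c\leq a\cv\circ b$ and
$c\not\leq d\cv\circ b$ gives $c\prec b$, a contradiction.
\qed\end{proof}

\subsection{Invariance under Converse}

It remains to exclude $\lambda(a)<\lambda(a\cv)$. For this we need a second hardness condition, based on
the way identifications spread in a promise polymorphism. For a diversity atom $b$, let $Z(b)$ be the least
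set of diversity atoms that contains
\begin{enumerate}
\item[(Z1)] every $g$ with $b\not\leq g\circ g\cv$, and
\item[(Z2)] every $g$ with $g\cv\circ c\neq g\cv$ for some $c\in Z(b)$.
\end{enumerate}

\begin{lemma}\label{lem:skew}
If there is a path from $(\id,b)$ to $(a,a\cv)$, then $a\cv\notin Z(b)$.
\end{lemma}
\begin{proof}
Fix a square representation. Call $y$ a \emph{$(g,S)$-neighbour} of $x\in B^3$ if $[x_i,y_i]=g$ for
$i\in S$ and $x_i=y_i$ otherwise. We first claim the following. Let $z$ be a $(b,S)$-neighbour and $y$ a
$(g,S)$-neighbour of $x$, where $g\in Z(b)$. Then there is a finite set such that, for every promise
polymorphism $f$ on a superset of it, $x\equiv z$ implies $x\equiv y$.

We use induction on the construction of $Z(b)$. In case (Z1), no $[z_i,y_i]$ equals $g$. So
$f(x,y)=f(z,y)\neq g$, and $x\equiv y$. In case (Z2), pick an atom $h\neq g\cv$ below $g\cv\circ c$, and a
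$(c,S)$-neighbour $y'$ of $x$ with $[y_i,y_i']=h$ for $i\in S$. By induction $x\equiv y'$. Hence
$f(y,x)=f(y,y')\in\{g\cv,\id\}\cap\{h,\id\}$, and $x\equiv y$.

Now suppose that $a\cv\in Z(b)$. Choose $u,v$ with $[u,v]=a$. As $a$ is not functional, each
$w\in\{u,v\}$ has distinct $a$-successors $p(w)$ and $q(w)$, and we may take $p(u)=v$. Given
$x\in\{u,v\}^3$ and $S$, put $y=p_S(x)$ and $y'=q_{\bar S}(x)$. Then $[y_i,y_i']$ is $a\cv$ for $i\in S$
and $a$ otherwise. So the path has a lift at $(y,S)$ that ends in $y'$, and a lift at $(y',\bar S)$ that
ends in $y$. The first lift starts at a $(b,S)$-neighbour $z$ of $y$, and $x$ is an $(a\cv,S)$-neighbour
of $y$. The same holds for the second lift, with $y'$ and $\bar S$. Let $F$ contain, for all $x$ and $S$, the
entries of these tuples and lifts, and the sets provided by the claim.

Let $f$ be a promise polymorphism on $F$. If $f(y,y')=a$, then $f(y,z)\neq b$ by Lemma~\ref{lem:lift}.
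So $y\equiv z$, and the claim gives $y\equiv x$. Otherwise $f(y',y)=a$, and in the same way $y'\equiv x$.
By Lemma~\ref{lem:collapse}, $\bA$ is hard, a contradiction.
\qed\end{proof}

For a diversity atom $h$, let $\St(h)$ be the union of the atoms $c$ with $h\circ c=h$. This relation is
reflexive and transitive, and it does not contain $h\cv$.

\begin{corollary}\label{cor:skew}
If $a\prec a\cv$, then there are diversity atoms $b,g$ such that $b\not\leq g\circ g\cv$, there is a path from
$(\id,b)$ to $(a,a\cv)$, and all atoms in $Z(b)$ are below $\St(a)$.
\end{corollary}
\begin{proof}
Take a shortest path to $(a,a\cv)$ from a vertex of the form $(\id,b)$. The first entry $g$ of its second
vertex is a diversity atom, and is the first witness of the first arc. So $g\not\leq b\circ g$, that is,
$b\not\leq g\circ g\cv$. The last statement follows from Lemma~\ref{lem:skew} and~(Z2).
\qed\end{proof}

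\begin{proposition}\label{prop:converse}
Each of the conditions (a)--(d) in Theorem~\ref{thm:main} implies $\lambda(a\cv)=\lambda(a)$ for all atoms $a$.
\end{proposition}
\begin{proof}
Otherwise some atom has $\lambda(a)<\lambda(a\cv)$, and hence $a\prec a\cv$.

\smallskip\noindent
\emph{Condition (a).} Converse is an automorphism of $\bA$ and so preserves $\prec$. This gives
$a\cv\prec a$, a contradiction.

\smallskip\noindent
\emph{Condition (b).} We show by induction on the number of atoms that $a\prec a\cv$ is impossible. Every
$\St(h)$ is an equivalence relation, since otherwise $\St(h)\setminus\St(h)\cv$ would be a strict partial
order. Take $b$ as in Corollary~\ref{cor:skew}, and let $e$ be the equivalence relation generated by the
non-empty set $Z(b)$. Then $\id<e\leq\St(a)$, so $a\not\leq e$. If $h\not\leq e$ is an atom, then
$h\cv\notin Z(b)$, and (Z2) gives $e\leq\St(h)$. Thus $e$ is modular.

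Let $(a_0,b_0)\to\dots\to(a_k,b_k)$ be the path from $(\id,b)$ to $(a,a\cv)$, and let $j<k$ be the last
index with $a_j\leq e$. We claim that $b_i\not\leq e$ for all $i\geq j$. The first witness $c$ of the arc
leaving $(a_j,b_j)$ lies outside $e$, so $c=a_{j+1}$ by modularity. If $b_j\leq e$, then
$b_j\circ c=a_{j+1}$, which the definition of an arc excludes. If $b_i\leq e$ with $i>j$, then either
$b_i=\id$, or $b_i$ and $\id$ witness an arc $(\id,a_i)\to(b_i,a_i)$. In both cases $b_i\prec a_i$,
contrary to $a_i\prec b_i$.

Now replace $a_j$, and all witnesses below $e$, by $e$. By modularity, the path from index $j$ onwards
becomes a path in the implication digraph of $\bA/e$, and it shows that $a\prec a\cv$ holds there. The algebra
$\bA/e$ has fewer atoms and no strict partial order. It is not hard by Lemma~\ref{lem:quot}, and has no
functional atom by Corollary~\ref{cor:basic}. This contradicts the induction hypothesis.

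\smallskip\noindent
\emph{Conditions (c) and (d).} By primitivity, $\St(h)\cap\St(h)\cv=\id$ for every diversity atom $h$.
Whenever $a\prec a\cv$, every atom $c$ of level $1$ lies below $\St(a)$. Indeed, for $b,g$ as in
Corollary~\ref{cor:skew}, Lemma~\ref{lem:iso} gives $b\not\leq c\circ c\cv$, so $c\in Z(b)$.
It follows that no atom of level $1$ has its converse in level $1$. We may therefore choose $a$ of level $1$,
and the observation just made, with $c=a$, yields $a\circ a=a$ and $a\circ a\cv\neq1$. By Lemma~\ref{lem:iso}
we have $a\circ a\cv\leq a\cv\circ a$, and so
\[
(a\cv\circ a)\circ(a\cv\circ a)\leq a\cv\circ a\cv\circ a\circ a=a\cv\circ a .
\]
Hence $a\cv\circ a$ is an equivalence relation other than $\id$, and must be $1$. This contradicts~(d).

Under (c), pick an atom $b\not\leq s\circ s$. Then $b\not\leq a\circ a\cv$ by Lemma~\ref{lem:iso}, and in
particular $b\notin\{\id,a\}$. So $a$ and $\id$ witness an arc $(\id,b)\to(a,b)$. Since $b\leq a\cv\circ a$ and
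$b\not\leq a\circ a$, the atoms $\id$ and $a\cv$ witness an arc $(a,b)\to(a,a\cv)$. We have $s\in Z(b)$, so
Lemma~\ref{lem:skew} and (Z2) give $s\leq\St(a)$. This is impossible for a symmetric diversity atom.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that $\bA$ is not hard. If it has no functional atom, then it has a grading by
Propositions~\ref{prop:grading} and~\ref{prop:converse}. Let $m$ be a functional atom. By
Corollary~\ref{cor:basic} and Lemma~\ref{lem:quot}, $m$ is symmetric, $e=\id\cup m$ is modular, and $\bA/e$ is
not hard and has no functional atom. Conditions (a) and (b) pass to $\bA/e$, which then has a grading.
Under (c) or (d) we have $e=1$, so $\bA/e$ has only one atom and is trivially graded.
\qed\end{proof}

\section{Symmetric Relation Algebras}\label{sect:sym}

In this section $\bA$ is symmetric. Then the order of the entries of an allowed triple is irrelevant, and we
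identify elements with sets of atoms. In a graded algebra, $(c,d,d)$ is allowed whenever
$\lambda(c)\leq\lambda(d)$, by (G) applied to $(\id,d,d)$.

A diversity atom is \emph{flexible} if it lies in $c\circ d$ for all diversity atoms $c,d$. We use two known
results: $\Nsp(\bA)$ is in P or NP-complete if the symmetric algebra $\bA$ has a flexible atom~\cite{BK22}, and
more generally if it has a normal representation~\cite{BKW}.

\begin{proof}[of Theorem~\ref{thm:five}(2)]
Suppose that $\bA$ is not hard. No diversity atom has $m\circ m=\id$, so $\bA$ has a grading. There are at least
two positive levels, since some $a\circ a\neq1$. Let $c$ be a diversity atom of least level, and let $s$ have the
largest level in $c\circ c$. If $\lambda(s)=\lambda(c)$, then (G) would show that $c\circ c\circ c$ has no
atom of higher level either. So $\lambda(s)>\lambda(c)$.

Let $d,g$ be diversity atoms with $\lambda(d)\leq\lambda(g)$. If $\lambda(g)\leq\lambda(s)$, then (G) turns
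$(c,c,s)$ into $(d,g,s)$. Otherwise choose $h\in c\circ c$ with $g\in c\circ h$; now (G) turns $(c,h,g)$ into
$(d,s,g)$. So $s$ is flexible.
\qed\end{proof}

For five atoms we distinguish whether or not some level contains a forbidden triple.

\begin{lemma}\label{lem:normal}
Suppose that $\bA$ has at most four diversity atoms, and has a grading such that all triples inside a single
level are allowed. Then $\bA$ has a normal representation.
\end{lemma}
\begin{proof}
It suffices to amalgamate any two extensions of an atomic network by single nodes $z$ and
$z'$~\cite{Hirsch,Bod18}. We may assume that neither node is equivalent to an old one. We need an atom that lies in
$f(z,v)\circ f(v,z')$ for all old nodes $v$. Any two of these sets intersect, because two allowed triangles with a
common side can be realised together in a representation.

So consider a pairwise intersecting family of sets $c\circ a$, with diversity atoms satisfying
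$\lambda(c)\leq\lambda(a)$. Write $c\circ a\unlhd c'\circ a'$ if $\lambda(c)\leq\lambda(c')$ and
$\lambda(a)\leq\lambda(a')$. Choose a member $W_0=c_0\circ a_0$ whose largest level $\ell$ is as small as possible,
and let $L$ be the set of atoms of level $\ell$. Note that $\lambda(a_0)\leq\ell$, since $a_0\in W_0$. Every member
has an atom of level at least $\ell$ and, as it meets $W_0$, one of level at most $\ell$.

Call a member $c\circ a$ \emph{low} if $\lambda(a)<\ell$. Call it a \emph{ball} if $\lambda(c)<\lambda(a)=\ell$ and
it has no atom of level less than $\ell$. By (G) and the assumption on triples, all other members contain $L$. By (G),
no member $W\unlhd W_0$ has an atom above level $\ell$. There are three cases.

\emph{Three diversity atoms lie below level $\ell$.} Then $L$ consists of the unique top atom, and every member
contains it.

\emph{At most one positive level below $\ell$ is occupied.} Then every low member is $\unlhd W_0$, and so has an atom
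in $L$. By (G) this atom lies in all low members and all balls. If there is no low member, then all balls are
$\unlhd W_0$ and hence subsets of $L$. If there are balls, then $|L|\leq3$, and by (G) they are closed neighbourhoods in one
graph on $L$. Such a graph either has a vertex adjacent to all others or is a disjoint union of cliques. In both cases
pairwise intersecting closed neighbourhoods have a common element.

\emph{Exactly two diversity atoms $c_1,c_2$ lie below level $\ell$, and $\lambda(c_1)<\lambda(c_2)$.} The low members
form a chain under $\unlhd$, so their intersections with $L$ are nested. Suppose that $\ell$ is the top level. Then all
members meet $L$, and balls are subsets of $L$. So any two members intersect inside $L$, and $|L|\leq2$ gives a common
element. Otherwise $L=\{s\}$, and all balls contain $s$. Suppose that a low member $W$ misses $s$. Then $W$ has an atom
above level $\ell$, so $W\unlhd W_0$ fails. Since $s\in W_0$, (G) shows that $W_0\unlhd W$ fails too. This forces
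$W=c_2\circ c_2$ and $W_0=c_1\circ s$. A common atom of the two is $c_1$ or $c_2$, so $(c_1,c_1,s)$ or $(c_1,c_2,s)$ is
allowed. By (G), $s\in W$, a contradiction.
\qed\end{proof}

The remaining algebras need an algorithm. A \emph{rainbow} triple consists of three distinct diversity atoms. We consider
two kinds of algebras in which all non-rainbow triples of diversity atoms are allowed, each together with a family
$\mathcal S$ of sets of atoms.
\begin{enumerate}
\item[($\alpha$)] There are at least three diversity atoms, and no rainbow triple is allowed. Here $\mathcal S$ consists of all
two-element sets of diversity atoms.
\item[($\beta$)] The diversity atoms are $p,q,r,d$, and the only allowed rainbow triple is $(p,q,r)$. Here
$\mathcal S=\{\{p,q,r\},\{d\}\}$.
\end{enumerate}
A \emph{split} of an atomic network is a partition into at least two parts such that the label between any two parts is
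constant, and all these labels come from one member of $\mathcal S$. Let $\mathcal K$ be the least class that contains the
networks labelled only with $\id$, and every network with a split whose parts are in $\mathcal K$. For type ($\alpha$) with three
diversity atoms, tractability was shown in~\cite{BJKKW}, also by divide and conquer.

\begin{lemma}\label{lem:split}
For an algebra of type ($\alpha$) or ($\beta$), the satisfiable atomic networks are exactly those in $\mathcal K$. There is a
polynomial-time algorithm that decides satisfiability and, given a satisfiable network, returns a satisfiable atomic refinement
that uses $\id$ only on pairs which are equal in every solution.
\end{lemma}
\begin{proof}
Let $(V;f)\in\mathcal K$ and $f(x,y)\leq a\circ b$. We find an extension in $\mathcal K$ by a node $z$ with $f(x,z)=a$ and
$f(z,y)=b$. If $a$ or $b$ is $\id$, duplicate a node. If $a=b$, join $z$ to all nodes by $a$. If $f(x,y)=a$, join $z$ by $b$ to the
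nodes equivalent to $y$, and copy the other labels from $y$; the case $f(x,y)=b$ is symmetric. If the triple is rainbow, add $z$ as
a new part to the split that separates $x$ from $y$. The usual step-by-step construction~\cite{HH} now extends every member of
$\mathcal K$ to a representation.

Conversely, we show that a satisfiable atomic network with at least two nodes, no two of them equivalent, has a split. In type
($\alpha$) this is precisely Gallai's theorem on edge colourings without rainbow triangles~\cite{Gallai,GS}. In type ($\beta$), consider
the graph of the pairs labelled $d$. If its complement is disconnected, there is a split with label $d$. If the graph itself is
disconnected, its components form a split, since $d$ occurs in no allowed rainbow triple. Otherwise it has an induced path
$x,w,w',y$~\cite{Seinsche}, whose three non-edges must have the same label, say $r$. A representation contains a point $z$ with
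$[x,z]=p$ and $[y,z]=q$. Then $[w,z]\in(d\circ p)\cap(r\circ q)=\{p\}$, and likewise $[w',z]=q$. But $(p,q,d)$ is forbidden.

The algorithm first replaces $f(x,y)$ by $f(x,y)\cap f(y,x)$. For each $C\in\mathcal S$ it starts from singletons, and merges two
parts as long as no single atom of $C$ is permitted on all pairs between them. The result refines every split of a solution with labels in
$C$. If for some $C$ at least two parts remain, it labels the pairs between them accordingly and recurses into the parts. Otherwise every
solution is constant on the current set, which is labelled with $\id$. The output lies in $\mathcal K$, and the input is satisfiable if and
only if the output refines it.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:five}(1)]
By Section~\ref{sect:nsp} and Theorem~\ref{thm:main}, we may assume that $\bA$ is representable, integral and nearly graded. Let
$\bA'$ be the graded algebra, which is $\bA$ or $\bA/(\id\cup m)$. If no level of $\bA'$ contains a forbidden triple, then $\bA'$ has a
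normal representation by Lemma~\ref{lem:normal}. If $\bA'\neq\bA$, its lexicographic product with the two-point structure is a normal
representation of $\bA$. So~\cite{BKW} applies.

Now let $(a,b,c)$ be a forbidden triple inside a level. It is rainbow, and $\id,a,b,c$ carry the table of an algebra $\mathbf G$ of type
($\alpha$). If $\bA=\mathbf G$ we are done. Otherwise let $x$ be the fifth atom. By~\cite{BK22} we may assume that $x$ is not flexible.
We show that $\Nsp(\bA)$ is in P.

\emph{Case 1: $x=m$ or $\lambda(x)<\lambda(a)$.} Then $e=\id\cup x$ is modular and $\bA/e\cong\mathbf G$. If $x\neq m$, this holds because
(G) would turn an allowed triple such as $(x,x,a)$ or $(x,a,b)$ into $(a,b,c)$. Identify $x$ with $\id$ and run the algorithm of
Lemma~\ref{lem:split}. Each $\equiv$-class of its output lies inside one $e$-class in every solution. On each such class, solve the given
constraints using only $\id$ and $x$. This amounts to equalities and disequalities over an infinite or a two-element set. If all these problems
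are solvable, the lexicographic product combines their solutions.

\emph{Case 2: $\lambda(x)>\lambda(a)$.} If $x$ were in a product of two atoms from $\{a,b,c\}$, it would be flexible by (G). So
$e=1\setminus x$ is modular, the algebra below $e$ is $\mathbf G$, and $\bA/e$ has an infinite square representation. Connect two nodes if $x$ is not
permitted between them. The network is satisfiable if and only if every component is satisfiable over $\mathbf G$. Here we use that finitely many
members of $\mathcal K$ can be joined into one.

\emph{Case 3: $\lambda(x)=\lambda(a)$.} At most two of the three rainbow triples containing $x$ are allowed. If none or one is, then $\bA$ has
type ($\alpha$) or ($\beta$). Otherwise we may assume that $(x,a,b)$ and $(x,a,c)$ are the allowed ones. Then a triple of diversity atoms is allowed
exactly if replacing $x$ by $a$ gives an allowed triple of $\mathbf G$. Every atomic $\bA$-network is satisfiable: perform the extension steps of
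Lemma~\ref{lem:split} over $\mathbf G$, and choose between $a$ and $x$ as required, once for each $\equiv$-class. To solve an instance, identify $x$
with $a$ and run the algorithm for $\mathbf G$, rejecting if it rejects. If its output has two distinct equivalent nodes, they are equal in every
solution, so we merge them and start again. If not, choosing $a$ or $x$ on each pair separately gives a solution.
\qed\end{proof}

\section{Examples}

\begin{example}[The algebras $51_{65}$ and $56_{65}$]
These algebras have four atoms and no fully universal representation, so the results of~\cite{BK20} do not apply to them. Their hardness was proved
in~\cite{BJKKW} by reduction from approximate graph colouring. The algebra $51_{65}$ has a non-trivial equivalence relation with at most three classes
in every square representation~\cite{BJKKW}. The algebra $56_{65}$ has a forbidden triple $(a,a,a)$, where $a$ is not a
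matching~\cite{BGJKW}. So both are covered by Theorem~\ref{thm:two}.
\end{example}

\begin{example}[All rainbow triples allowed]
Let $\bA$ be symmetric, integral and representable, with at least three diversity atoms, and with all rainbow triples allowed. Suppose that distinct
diversity atoms $a,a'$ satisfy $a\circ a\neq1\neq a'\circ a'$. Then $\Nsp(\bA)$ is NP-hard, even if no triple $(c,c,c)$ is forbidden. Indeed, the rainbow
triples exclude a modular relation $\id\cup m$. In a grading with $\lambda(a')\leq\lambda(a)$, property (G) would turn $(a',a,b)$ into $(a,a,b)$ for all $b$
above the level of $a$, giving $a\circ a=1$.
\end{example}

\begin{example}[The Left Linear Point Algebra]\label{ex:tree}
This algebra describes branching time, and its network satisfaction problem is in P~\cite{HirschAL,BodirskyKutz}. Let $a$ be its order atom, directed away
from the root. Then $a\circ a=a$ and $a\circ a\cv\neq1=a\cv\circ a$. In a graded algebra, (G) implies $a\circ a\cv=a\cv\circ a$. As there is no matching,
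the algebra is not nearly graded. So the exception in Theorem~\ref{thm:main}(d) does occur.
\end{example}

\section{Conclusion and Future Work}

Both hardness conditions of~\cite{BK20} hold without normal representations. Under any of the hypotheses (a)--(d), the second one extends to all representable
integral algebras that are not nearly graded. The reason is that our gadgets are built by attaching one triangle at a time, so they exist in every square representation.

We do not obtain a dichotomy for all relation algebras, and in Theorem~\ref{thm:five} we do not claim that the hard problems belong to NP. Three questions remain.
\begin{itemize}
\item Is $\Nsp(\bA)$ in P or NP-hard for every graded symmetric algebra? By type ($\beta$), a tractable algebra of this kind need not have a fully universal representation.
\item Which of the primitive algebras with an atom as in Example~\ref{ex:tree} are tractable?
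\item Does Theorem~\ref{thm:five}(1) extend to non-symmetric algebras with five atoms?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BBKO}
L.~Barto, J.~Bul\'in, A.~Krokhin, J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
\emph{J. ACM} 68(4), 2021.

\bibitem{Bod18}
M.~Bodirsky.
Finite relation algebras with normal representations.
In \emph{RAMiCS}, 2018. arXiv:1810.13335.

\bibitem{BGJKW}
M.~Bodirsky, S.~Guzm\'an-Pro, M.~Jahn, M.~Kone\v{c}n\'y, P.~Winkler.
Circular chromatic numbers, signability, relation algebras, and network satisfaction problems.
arXiv:2512.06878.

\bibitem{BJKKW}
M.~Bodirsky, M.~Jahn, S.~Kn\"auer, M.~Kone\v{c}n\'y, P.~Winkler.
Network satisfaction over four-atom relation algebras: complexity and representations.
arXiv:2507.09324. Extended abstract in \emph{ICALP}, 2026.

\bibitem{BK20}
M.~Bodirsky, S.~Kn\"auer.
Hardness of network satisfaction for relation algebras with normal representations.
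In \emph{RAMiCS}, 2020. arXiv:1912.08482.

\bibitem{BK22}
M.~Bodirsky, S.~Kn\"auer.
The complexity of network satisfaction problems for symmetric relation algebras with a flexible atom.
\emph{J. Artificial Intelligence Research} 75, 2022.

\bibitem{BKW}
M.~Bodirsky, M.~Kone\v{c}n\'y, P.~Winkler.
Network satisfaction for normal symmetric relation algebras: a complexity trichotomy.
arXiv:2612.37305, 2026.

\bibitem{BodirskyKutz}
M.~Bodirsky, M.~Kutz.
Determining the consistency of partial tree descriptions.
\emph{Artificial Intelligence} 171, 2007.

\bibitem{FHHR}
T.~Feder, P.~Hell, J.~Huang, A.~Rafiey.
Interval graphs, adjusted interval digraphs, and reflexive list homomorphisms.
\emph{Discrete Applied Mathematics} 160, 2012.

\bibitem{Gallai}
T.~Gallai.
Transitiv orientierbare Graphen.
\emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.

\bibitem{GS}
A.~Gy\'arf\'as, G.~Simonyi.
Edge colorings of complete graphs without tricolored triangles.
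\emph{J. Graph Theory} 46, 2004.

\bibitem{Hirsch}
R.~Hirsch.
Relation algebras of intervals.
\emph{Artificial Intelligence} 83, 1996.

\bibitem{HirschAL}
R.~Hirsch.
Expressive power and complexity in algebraic logic.
\emph{J. Logic and Computation} 7, 1997.

\bibitem{HirschUndec}
R.~Hirsch.
A finite relation algebra with undecidable network satisfaction problem.
\emph{Logic J. IGPL} 7, 1999.

\bibitem{HH}
R.~Hirsch, I.~Hodkinson.
\emph{Relation Algebras by Games}. North-Holland, 2002.

\bibitem{Maddux}
R.~D.~Maddux.
\emph{Relation Algebras}. Elsevier, 2006.

\bibitem{Schaefer}
T.~J.~Schaefer.
The complexity of satisfiability problems.
In \emph{STOC}, 1978.

\bibitem{Seinsche}
D.~Seinsche.
On a property of the class of $n$-colorable graphs.
\emph{J. Combin. Theory Ser. B} 16, 1974.

\end{thebibliography}

\end{document}
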